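\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\pen}{{\bf pen}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Learning from Point Values with Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty on the weights of a deep ReLU network defines a model class, namely the closure of the networks of arbitrary width whose penalty is at most one. This paper determines how well the functions in that class can be learned from $m$ point values. For weight decay and for the path norm, the sampling numbers in $L_q([0,1]^d)$ are found up to logarithmic factors, for every number $L\ge2$ of hidden layers, every $d\ge 3$ and every $1\le q\le\infty$. For weight decay, the optimal rate in $L_2$ is $m^{-\frac12-\frac{3}{d(d+1)}}$ with two hidden layers and $m^{-\frac12-\frac{12}{d(d^2+d+6)}}$ with three or more. These rates are faster than the Monte Carlo rate and slower than the decay of the entropy numbers. Independent uniform data sites attain them, while tensor product grids suffer the curse of dimensionality. A minimizer of the weight decay loss over networks of width $m^2$ achieves the optimal rate, also when the data contain deterministic noise.
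\end{abstract}

\section{Introduction}

Suppose that a function $f$ on $\Omega:=[0,1]^d$ is known only through its values
$$
\lambda(f):=(f(x_1),\dots,f(x_m))
$$
at data sites $\bx=(x_1,\dots,x_m)$, and that we wish to approximate it in $X=L_q(\Omega)$. An error bound is possible only when $f$ is restricted to a model class, which here means a compact set $K\subset C(\Omega)$. Write $\|v\|_q:=(\frac1m\sum_i|v_i|^q)^{1/q}$ for $v\in\R^m$, with the maximum norm when $q=\infty$. The functions compatible with a data vector $w$ at noise level $\gamma\ge0$ form the set
$$
K(w,\gamma):=\{f\in K:\ \|\lambda(f)-w\|_q\le\gamma\},\qquad K_w:=K(w,0).
$$
The smallest error that can be guaranteed is its Chebyshev radius $R(K(w,\gamma))_X$, the infimum of the radii of the balls of $X$ that contain it. The best performance with a budget of $m$ exact samples, and the performance of independent uniformly distributed sites, are given by the sampling numbers and the averaged sampling numbers
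$$
s_m(K)_X:=\inf_{\bx}\,\sup_{w}R(K_w)_X,\qquad \bar s_m(K)_X:=\E_{\bx}\sup_w R(K_w)_X .
$$

Binev, Bonito, DeVore and Petrova \cite{BBDP} showed how to pass from a model class to a penalty for which over-parameterized minimization is near optimal. Deep learning goes in the other direction, since it starts from a penalty on the weights. The passage from such a penalty to a theory of optimal learning is left open in \cite[\S9]{BBDP} beyond one hidden layer. For neural model classes, \cite[\S8.2]{BBDP} also asks for the optimal rate, the position of the data sites and the amount of over-parameterization. We answer these questions for deep networks.

\subsection{Model classes defined by a penalty}

Let $\sigma(t):=\max(t,0)$ act componentwise and let $\bar x:=(x,1)/\sqrt{d+1}$. The network $g_\theta$ with $L$ hidden layers and weight matrices $\theta=(W_1,\dots,W_{L+1})$ is
$$
\Phi_0(x):=\bar x,\qquad \Phi_\ell:=\sigma(W_\ell\Phi_{\ell-1}),\qquad g_\theta:=W_{L+1}\Phi_L ,
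$$
where $W_{L+1}$ has one row. We consider weight decay and the path norm,
$$
\pen_{\rm wd}(\theta):=\frac1{L+1}\sum_{\ell=1}^{L+1}\|W_\ell\|_F^2,\qquad
\pen_{\rm path}(\theta):=|W_{L+1}|\cdots|W_2|\,\rho .
$$
Here $\|\cdot\|_F$ is the Frobenius norm, $|W|$ is the matrix of absolute values, and $\rho$ is the vector of Euclidean norms of the rows of $W_1$. The model class $K^L$ is the closure in $C(\Omega)$ of $\{g_\theta:\pen(\theta)\le1\}$, with no restriction on the widths. We write $K^L_{\rm wd}$ or $K^L_{\rm path}$ when the penalty matters. Penalized biases in the later layers can be produced by a constant neuron. They change these classes only by a constant factor, and so does any other fixed bound on the penalty.

\subsection{The optimal learning rate}

We assume throughout that $d\ge3$. Define
\begin{equation}\label{rL}
r_1:=\frac{d+3}2,\qquad r_L:=\frac d2+2-\frac d{r_{L-1}},\quad L\ge2,
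\end{equation}
{\it except that for weight decay we put $r_L:=r_2=\frac d2+\frac6{d+3}$ for all $L\ge3$.} The map $r\mapsto \frac d2+2-\frac dr$ is increasing, has fixed points $2$ and $d/2$, and lies below the identity to the right of them. Hence
\begin{equation}\label{rbounds}
\max\{2,d/2\}<r_L\le r_{L-1}\le d,\qquad L\ge 2.
\end{equation}
Our main result, Theorem \ref{T:rates}, is that for $L\ge2$ and $1\le q\le\infty$, both $s_m(K^L)_{L_q}$ and $\bar s_m(K^L)_{L_q}$ have the order $m^{-\alpha(q)/d}$ up to logarithmic factors, where
\begin{equation}\label{alpha}
\alpha(q):=\min\Big\{\,r_L,\ \ 2+\Big(\frac dq-1\Big)\frac{r_{L-1}-2}{r_{L-1}-1},\ \ 1+\frac dq\,\Big\}.
\end{equation}
The three terms are active on $[1,q_L]$, $[q_L,d]$ and $[d,\infty]$ respectively, where
\begin{equation}\label{qL}
q_L:=\frac d{r_L}\ \text{ for weight decay with }L\ge3,\qquad q_L:=\frac{2d}{d+2-d/r_{L-1}}\ \text{ otherwise.}
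\end{equation}

Since $q_L<2<d$, the space $L_2$ always lies in the middle range. For weight decay the optimal rate in $L_2$ is
$$
m^{-\frac12-\frac3{d(d+1)}}\quad (L=2),\qquad\qquad m^{-\frac12-\frac{12}{d(d^2+d+6)}}\quad(L\ge3).
$$
So a third hidden layer changes the rate and further layers do not. For the path norm each layer makes the rate slower, and $\alpha(2)/d$ tends to $\max\{1/2,2/d\}$ as $L\to\infty$.

\subsection{Outline of the paper}

In \S\ref{S:classes} we record the properties of $K^L$ that we use. In \S\ref{S:lower} we construct functions in $K^L$ that vanish at given sites. In the middle range of \eqref{alpha} these are narrow spikes on a coarse lattice: the first layer produces the lattice, a network with $L-1$ hidden layers selects the spikes that miss the data, and the last layer multiplies the two. An auxiliary entropy bound is proved in \S\ref{S:entropy}. The core of the paper is \S\ref{S:inequality}, which proves a sampling inequality for $K^L$. It combines the entropy bound with the fact that a small value at a data site constrains $f$ in a region around that site. The rates follow in \S\ref{S:rates}, and \S\ref{S:learning} shows that penalized training attains them.

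We end this introduction by relating the results to earlier work. For one hidden layer, the model class is described in \cite{Bach,PN} and its entropy is known \cite{SX,MSX}. The deep path norm spaces were introduced in \cite{EW}, and spaces for deep weight decay are studied in \cite{Chen,OP}. Approximation by norm-constrained deep networks is treated in \cite{JWY}, and \cite{DS} shows that a second hidden layer improves its rate. Upper and lower entropy bounds for deep variation spaces, which do not match, are given in \cite{NN}.

These classes have Rademacher complexity $O(m^{-1/2})$ \cite{NTS,GRS,EW}. This gives the bound $m^{-1/4}$ in $L_2$ that is quoted in \cite{BBDP} for shallow networks. Combined with \cite{SST}, it gives $m^{-1/2}$ up to logarithms. From below, hiding one bump between the sites, as is done in \cite{BGV}, gives $m^{-1/2-1/d}$. Neither exponent is the true one, and we know of no earlier determination of the sampling numbers of the deep classes in $L_2$.

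The closest sharp result concerns Lipschitz convex functions. Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel \cite{BCD} proved that their sampling numbers have the order $m^{-\min\{2,1+d/q\}/d}$ up to logarithms, and that grids are suboptimal. Our Lemma \ref{L:stencil} is a form of their upper bound that applies to mixtures of differences of convex functions and allows some sites to be discarded. It accounts for the range $q\ge d$. Other borrowed ideas are credited where they are used.

Positive constants $c,C,\kappa$ depend only on $d$ and $L$ and may change at each appearance. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C\Lambda^\kappa B$, where the logarithm $\Lambda$ is specified in each section. The norm of $C(\Omega)$ is $\|\cdot\|$, the volume of a set is $|\cdot|$, and $\aco$ is the closed absolutely convex hull.

\section{Properties of the model classes}\label{S:classes}

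\subsection{Networks with shared hidden layers}

For weight decay, let $\cT_\ell(M)$ be the set of tuples $(v_1\cdot\Phi_\ell,\dots,v_M\cdot\Phi_\ell)$ with $|v_i|\le1$ and common matrices satisfying $\|W_1\|_F,\dots,\|W_\ell\|_F\le1$. For the path norm, let $\cT_\ell(M)$ consist of all $M$-tuples of networks with $\ell$ hidden layers and path norm at most one. For $\ell=0$ the components are the functions $v\cdot\bar x$ with $|v|\le1$.

In both cases $K^\ell$ is the closure of $\cT_\ell(1)$. For weight decay this follows by rescaling the layers and using the arithmetic-geometric mean inequality. The sets $K^\ell$ are symmetric, star-shaped and bounded by one in $C(\Omega)$. The definition of the path norm and the Cauchy--Schwarz inequality give
\begin{equation}\label{pathrec}
K^\ell_{\rm wd}\subset K^\ell_{\rm path}=\aco\sigma(K^{\ell-1}_{\rm path}).
\end{equation}

Let $(f_1,\dots,f_M)\in\cT_\ell(M)$, $\ell\ge1$, where $M=1$ in the case of the path norm. Then
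\begin{equation}\label{rep}
f_i=\sum_j\pi_jc_{ij}\sigma(g_j),\qquad \sum_j\pi_jc_{ij}^2\le1,
\end{equation}
where $\pi$ is a finite probability vector and every $N$-tuple formed from the $g_j$, with repetitions allowed, is in $\cT_{\ell-1}(N)$. For the path norm take $c_{1j}=\pm1$. For weight decay, if $w_j$ are the nonzero rows of $W_\ell$, take $\pi_j=|w_j|^2$, $g_j=w_j\cdot\Phi_{\ell-1}/|w_j|$ and $c_{ij}=v_{ij}/|w_j|$. Any remaining mass is put on the zero function.

We call an absolutely convex set $S\subset C(\Omega)$ {\it $\ell$-admissible} if, for every $M$, every $M$-tuple of its elements is a limit of tuples from $\cT_\ell(M)$. Such a set lies in $K^\ell$. For the path norm, $K^\ell$ itself is $\ell$-admissible.

\begin{lemma}\label{L:adm}
{\rm (i)} If $S$ is $\ell$-admissible, then $\aco\sigma(S)\subset K^{\ell+1}$.

{\rm (ii)} If $g_1,\dots,g_k\in K^\ell$, then $k^{-\ell/2}\aco\{g_1,\dots,g_k\}$ is $\ell$-admissible.

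{\rm (iii)} Let $v$ be a random vector in the unit ball of $\R^{d+1}$. The set $E_v$ of the functions $x\mapsto\E[c\,\sigma(v\cdot\bar x)]$, where $c$ is a random variable with $\E c^2\le1$, is $1$-admissible.
\end{lemma}
\begin{proof}
For the path norm this follows from \eqref{pathrec}, so consider weight decay. For (i), the function $\sum_j a_j\sigma(v_j\cdot\Phi_\ell)$ with $\sum_j|a_j|\le1$ is realized with rows $|a_j|^{1/2}v_j$ and output weights $\pm|a_j|^{1/2}$. For (ii), place networks that approximate the $g_i$ side by side and divide each hidden matrix by $\sqrt k$. For (iii), round $v$ to finitely many values $v_j$, taken with probabilities $\pi_j$, and let $c_j$ be the corresponding conditional means of $c$. Use the rows $\pi_j^{1/2}v_j$ and the output weights $\pi_j^{1/2}c_j$.
\end{proof}

Since $g=\sigma(g)-\sigma(-g)$, the lemma implies
\begin{equation}\label{nest}
K^\ell\subset2K^{\ell+1},\qquad K^L-K^L\subset CK^L .
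\end{equation}

\subsection{Differences of convex functions}

Let $D$ be the set of restrictions to $\Omega$ of the functions $u_1-u_2$, where $u_1,u_2$ are convex and $1$-Lipschitz on $\R^d$. It is absolutely convex, contains $K^0$, and is closed by the Arzel\`a--Ascoli theorem. The identity $\sigma(u_1-u_2)=\max(u_1,u_2)-u_2$ shows that $\sigma(D)\subset D$. By \eqref{pathrec}, $K^\ell\subset D$ for every $\ell$. In particular $K^\ell$ is compact.

For each $\psi\in2D$ we fix a representation $\psi=u_1-u_2$ by convex $2$-Lipschitz functions, use it to extend $\psi$ to $\R^d$, and put $F_\psi:=u_1+u_2$. Both $\psi$ and $F_\psi$ are $4$-Lipschitz. If $x=\sum_i\beta_iy_i$ is a convex combination, Jensen's inequality for $u_1$ and $u_2$ gives
\begin{equation}\label{jensen}
\Big|\psi(x)-\sum_i\beta_i\psi(y_i)\Big|\le\sum_i\beta_iF_\psi(y_i)-F_\psi(x).
\end{equation}
The right side is linear in $F_\psi$. An average of the left side over many neurons is therefore controlled by one convex function.

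\section{Functions that vanish at the data sites}\label{S:lower}

In this section $h\le\delta$ are numbers of the form $2^{-j}$, $j\ge0$. Fix a smooth $\varphi:\R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[\frac14,\frac34]$, and put $\varphi_{h,z}(x):=\prod_{i=1}^d\varphi((x^i-z^i)/h)$, where superscripts denote coordinates. Let $\cS(h)$ and $\cR(h,\delta)$ be the sets of functions on $\Omega$ of the respective forms
$$
\sum_{k\in\Z^d}c_k\varphi_{h,z+hk}(x)\qquad\text{and}\qquad\sum_{k\in\Z}c_k\varphi\Big(\frac{x^i-z^i-k\delta}h\Big),
$$
where $|c_k|\le1$, $z\in\R^d$ and $1\le i\le d$. We call the elements of $\cR(h,\delta)$ combs. Terms that vanish on $\Omega$ are omitted. The next lemma rests on the known Sobolev embedding for shallow networks (see \cite{Bach}).

\begin{lemma}\label{L:first}
There is a $1$-admissible set that contains the constant function $c$ and, for every $h$, the sets $ch^2\cR(h,h)$ and $ch^{r_1}\cS(h)$. Moreover, $ch\delta\,\cR(h,\delta)\subset K^1$.
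\end{lemma}
\begin{proof}
Let $|\omega|=1$, $R:=\sqrt d$ and $u\in H^2(\R)$. Taylor's formula gives, on $\Omega$,
\begin{equation}\label{taylor}
u(\omega\cdot x)=u(-R)\sigma(1)+u'(-R)\sigma(\omega\cdot x+R)+\int_{-R}^Ru''(b)\sigma(\omega\cdot x-b)\,db .
\end{equation}
The profile $u$ of a comb vanishes near $-R$ and has $\|u''\|_{L_1}\lesssim1/(h\delta)$. This proves the last claim.

Draw $\omega$ uniformly from the sphere or uniformly from the coordinate directions, each with probability $\frac12$. Then draw one of the three kinds of neurons in \eqref{taylor}, with $b$ uniform on $[-R,R]$. After division by $d+1$ this defines a random vector $v$ as in Lemma \ref{L:adm}(iii). The set $E_v$ contains $c$. It contains $ch^2\cR(h,h)$ because those profiles have $H^2$ norm $\lesssim h^{-2}$.

If $u\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives $u(x)=\int u_\omega(\omega\cdot x)\,d\omega$ with $\hat u_\omega(t)=c_d|t|^{d-1}\hat u(t\omega)$. Therefore
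$$
\int\|u_\omega\|^2_{H^2}\,d\omega\lesssim\int_{\R^d}(1+|\xi|^2)^2|\xi|^{d-1}|\hat u(\xi)|^2\,d\xi\lesssim\|u\|_{H^{r_1}}^2,
$$
and \eqref{taylor} shows that $u\in C\|u\|_{H^{r_1}}E_v$. For $u\in\cS(h)$ we have $\|u\|_{H^r}\lesssim h^{-r}$. This is clear for integers $r$, and follows for $r=r_1$ by interpolation.
\end{proof}

Products are formed from an integral representation of powers, as in \cite{JWY}. We need the fact that a common small amplitude of the factors is paid only once.

\begin{lemma}\label{L:product}
Let $S$ be absolutely convex, $a>0$, and $\|g_0\|,\dots,\|g_d\|\le1$. If $S$ contains $a,ag_0,\dots,ag_d$, then $ca\,g_0\cdots g_d\in\aco\sigma(S)$.
\end{lemma}
\begin{proof}
By polarization, $g_0\cdots g_d$ is a fixed linear combination of the powers $g^{d+1}$, where $g=(\pm g_0\pm\dots\pm g_d)/(d+1)$. We have
$$
ag^{d+1}=d(d+1)\int_0^1b^{d-1}\big[\sigma(ag-ab)+(-1)^{d+1}\sigma(-ag-ab)\big]\,db,
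$$
and $\pm ag-ab\in2S$.
\end{proof}

\begin{lemma}\label{L:bumps}
{\rm (i)} For $L\ge1$ we have $ch^{r_L}\cS(h)\subset K^L$.

{\rm (ii)} For $L\ge2$, $2h\le\delta\le1$, $z\in\R^d$ and $|c_k|\le1$, we have
$$
c\min\{h\delta,\delta^{r_{L-1}}\}\sum_{k\in\Z^d}c_k\varphi_{h,z+\delta k}\in K^L.
$$
\end{lemma}
\begin{proof}
(i) The case $L=1$ is in Lemma \ref{L:first}. By \eqref{nest}, it implies the case $h=1$, and for weight decay it suffices to treat $L=2$. In that case let $S$ be the set from Lemma \ref{L:first}. For the path norm we use induction on $L$ and put $S:=K^{L-1}$. Write $r:=r_{L-1}$. In both cases $S$ is $(L-1)$-admissible and contains $c$, $ch^2\cR(h,h)$ and $c\delta^r\cS(\delta)$ for all $h,\delta$.

Let $h\le\frac12$ and let $\delta$ be the smallest dyadic number with $\delta\ge\max\{2h,h^{2/r}\}$. Since $r>2$, we have $\delta\le2h^{2/r}$. Take $f=\sum_kc_k\varphi_{h,z+hk}\in\cS(h)$. Group the cubes $z+hk+[0,h]^d$ into blocks of side $\delta/2$, each containing $n=(\delta/2h)^d$ cubes, and split the blocks into $2^d$ classes according to the parity of their position. This splits $f$ into $2^d$ pieces. Since $\aco\sigma(S)$ is a convex subset of $K^L$, it is enough to show that it contains $ch^{r_L}$ times each piece.

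Fix a class. Given numbers $|u_P|\le1$, one for each of its blocks $P$, some $u\in\cS(\delta)$ equals $u_P$ on every $P$. The union of these blocks is a product set. Let $g_i\in\cR(h,h)$ be a comb in the variable $x^i$ whose coefficients are signs $\e_{i,j}$ on the $i$-th factor of this set and zero elsewhere. Then
$$
u\,g_1\cdots g_d=\sum_Pu_P\sum_{k\in P}\e_k\varphi_{h,z+hk},\qquad\e_k:=\e_{1,k^1}\cdots\e_{d,k^d}.
$$
Since $\delta^r\ge h^2$, Lemma \ref{L:product} puts $ch^2$ times this function in $\aco\sigma(S)$. Averaging over the signs and applying Khintchine's inequality in each of the $d$ variables, we find that the support function of the set of coefficient vectors $(u_P\e_k)$ satisfies
$$
\max_\e\sum_P\Big|\sum_{k\in P}y_k\e_k\Big|\ge c\sum_P\Big(\sum_{k\in P}y_k^2\Big)^{1/2}\ge cn^{-1/2}\sum_k|y_k| .
$$
The convex hull of these vectors therefore contains every vector with entries bounded by $cn^{-1/2}$. Finally, $h^2n^{-1/2}\ge ch^{2+d/2-d/r}=ch^{r_L}$.

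(ii) Since $h\le\delta/2$, some $u\in\cS(\delta)$ equals $c_k$ on $z+\delta k+[0,h]^d$ for every $k$. The sum in (ii) is $u\,g_1\cdots g_d$, where the combs $g_i\in\cR(h,\delta)$ have all coefficients equal to one. Let $a:=c\min\{h\delta,\delta^{r_{L-1}}\}$. By (i), Lemma \ref{L:first} and \eqref{nest}, the $d+2$ functions $a,au,ag_1,\dots,ag_d$ are in $K^{L-1}$. Now apply Lemma \ref{L:adm}(ii), Lemma \ref{L:product} and Lemma \ref{L:adm}(i).
\end{proof}

\begin{theorem}\label{T:lower}
Let $L\ge2$ and $1\le q\le\infty$. For any $m$ data sites there is an $f\in K^L$ with $\lambda(f)=0$ and $\|f\|_{L_q}\ge cm^{-\alpha(q)/d}$.
\end{theorem}
\begin{proof}
Choose $h$ with $2m\le h^{-d}<2^{d+1}m$ and divide $\Omega$ into cubes of side $h$. At least half of them are empty, in the sense that they have no site in their interior. For any $\delta\ge h$, sort the cubes into classes modulo $\delta\Z^d$. Some class contains at least $\delta^{-d}/2$ empty cubes. The sum $f_\delta$ of the bumps on these empty cubes vanishes at all sites, and $\|f_\delta\|_{L_q}\ge c(h/\delta)^{d/q}$.

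By Lemma \ref{L:bumps}, $K^L$ contains $ch^{r_L}f_h$ and $chf_1$. These give the first and third terms in \eqref{alpha}. For the second, let $\delta$ be the smallest dyadic number with $\delta\ge\max\{2h,h^{1/(r_{L-1}-1)}\}$. Then $\delta\le2h^{1/(r_{L-1}-1)}$ and $\delta^{r_{L-1}}\ge h\delta$. Hence $ch\delta f_\delta\in K^L$, and its norm is at least
$$
ch^{1+d/q}\delta^{1-d/q}\ge ch^{2+(d/q-1)(r_{L-1}-2)/(r_{L-1}-1)}.
$$
\end{proof}

\section{A preliminary entropy bound}\label{S:entropy}

The upper bounds use the following estimate.

\begin{prop}\label{P:entropy}
For $L\ge1$ and $0<\e\le\frac12$, the class $K^L$ contains an $\e$-net for the norm of $C(\Omega)$ whose cardinality has logarithm at most $C\e^{-d/r_L}(\log\frac2\e)^\kappa$.
\end{prop}

For $L=1$ this is known \cite{MSX}. The proof applies Maurey's sampling argument at each dyadic accuracy, as is customary for convex hulls (see \cite{BP}), after removing a piecewise affine part. We start with a version of Dudley's approximation by polytopes \cite{Du}.

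\begin{lemma}\label{L:cells}
For $0<h\le1$ there is a family of at most $\exp(Ch^{-d}\log\frac2h)$ partitions of $\Omega$, each into at most $Ch^{-d}$ convex cells, with the following property. If $F$ is convex and $8$-Lipschitz on $\R^d$, then for one of these partitions all cells have diameter at most $Ch$, and on each cell $F$ is within $Ch^2$ of an affine function.
\end{lemma}
\begin{proof}
Let $\tilde F(x):=F(x)-F(0)+|x|^2$ and choose subgradients $\xi(x)\in\partial\tilde F(x)$. The points $x+\xi(x)$, $x\in\Omega$, lie in a fixed ball. So there are $z_1,\dots,z_n\in\Omega$, $n\lesssim h^{-d}$, such that each $x\in\Omega$ satisfies $|x+\xi(x)-z_j-\xi(z_j)|\le h$ for some $j$. If $A_j$ is the tangent affine function at $z_j$, then
$$
0\le\tilde F(x)-A_j(x)\le(\xi(x)-\xi(z_j))\cdot(x-z_j)\le h^2/4 .
$$
Round the coefficients of the $A_j$ to multiples of $h^2$. We still have $|\tilde F-\max_jA_j|\lesssim h^2$ on $\Omega$. Assign each $x$ to the first index that attains this maximum. The cells are convex, and the rounding gives the stated number of partitions. If $x,y$ lie in one cell, then
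$$
\tfrac14|x-y|^2\le\tfrac12\big(\tilde F(x)+\tilde F(y)\big)-\tilde F\big(\tfrac{x+y}2\big)\lesssim h^2 .
$$
Thus the cells have diameter $\lesssim h$. On each of them $|x|^2$, and hence $F$, is within $Ch^2$ of an affine function.
\end{proof}

For the rest of this section let $M\ge1$, $0<\e\le\frac12$ and $\sqrt\e\le h\le1$. Put $\Lambda:=\log(2M/\e)$, $J:=\lceil\log_2(1/\e)\rceil$ and, for $\e\le a\le1$,
$$
\varrho(a):=\min(a,h)\min(a,h^2)\ge\e^2,\qquad N(a):=\lceil C_0\Lambda^3\varrho(a)/\e^2\rceil ,
$$
where $C_0$ is a large constant. Let $\Omega_\e$ be an $\e$-net of $\Omega$ with at most $C\e^{-d}$ points.

\begin{lemma}\label{L:maurey}
There is a set $\cP$ of functions on $\Omega_\e$, depending only on $d$, $h$ and $\e$, with $\log\#\cP\lesssim\Lambda h^{-d}$ and the following property. Let $\pi$ be a finite probability vector, let $\psi_j\in2D$ satisfy $\|\psi_j\|\le a$, and let $\sum_j\pi_jc_{ij}^2\le B\le2$ for $i=1,\dots,M$. Put $N:=N(a)$. Then there are indices $j_1,\dots,j_N$ and numbers $|c'_{i\nu}|\le1/\e$ such that, for every $i$, we have $\frac1N\sum_\nu(c'_{i\nu})^2\le B+1/J$, and
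$$
e_i:=\sum_j\pi_jc_{ij}\psi_j-\frac1N\sum_{\nu=1}^Nc'_{i\nu}\psi_{j_\nu}
$$
is within $C\e$ on $\Omega_\e$ of an element of $\cP$.
\end{lemma}
\begin{proof}
For each $i$ apply Lemma \ref{L:cells} to $\sum_j\pi_jc_{ij}^2F_{\psi_j}$. Let $\cB_i$ be the set of functionals $b(g)=\sum_yb_yg(y)$ that annihilate affine functions, have $\sum_y|b_y|=1$, and are supported on a minimal affinely dependent subset of $\Omega_\e$ within one cell. Such a subset has at most $d+2$ points and determines $b$ up to sign, so $\log\#\cB_i\lesssim\Lambda$. Each $b$ is half the difference of two convex combinations with the same barycenter. The diameter bound and \eqref{jensen} give
\begin{equation}\label{twobounds}
|b(\psi_j)|\lesssim\min(a,h),\qquad\sum_j\pi_jc_{ij}^2|b(\psi_j)|\lesssim\min(a,h^2),\qquad b\in\cB_i .
\end{equation}

Let $\tau:=\min(a,h^2)/\e$, and let $\bar c_{ij}$ equal $c_{ij}$ if $|c_{ij}|\le\tau$ and zero otherwise. By \eqref{twobounds}, this truncation changes $\sum_j\pi_jc_{ij}b(\psi_j)$ by at most $C\e$. Draw $j_1,\dots,j_N$ independently from $\pi$ and put $c'_{i\nu}:=\bar c_{ij_\nu}$. Under $\pi$, the variable $\bar c_{ij}b(\psi_j)$ is bounded by $C\varrho(a)/\e$ and has second moment at most $C\varrho(a)$. By Bernstein's inequality, its empirical mean is within $\e$ of its mean except with probability $2e^{-cC_0\Lambda}$. The variable $\bar c_{ij}^{\,2}$ is bounded by $\tau^2\le\varrho(a)/\e^2$ and has second moment at most $2\tau^2$. Since $J\lesssim\Lambda$, its empirical mean exceeds $B+1/J$ with probability at most $e^{-cC_0\Lambda}$. For large $C_0$, some draw avoids all these events. For this draw $|b(e_i)|\lesssim\e$ for all $i$ and all $b\in\cB_i$.

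By duality, the uniform distance from $e_i$ to the affine functions on a finite set is the maximum of $b(e_i)$ over the annihilating functionals on that set with $\sum_y|b_y|\le1$. The nonzero extreme points of this set of functionals have minimal support. Hence, on the points of $\Omega_\e$ in each cell, $e_i$ is within $C\e$ of an affine function. Since $\|e_i\|\le4$, this function is bounded by $C$ on those points, and it can be taken from a fixed $\e$-net with $(C/\e)^{d+1}$ elements. Let $\cP$ consist of all functions obtained by choosing a partition from Lemma \ref{L:cells} and one such net element for each cell.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:entropy}]
Let $H_\ell(M,\e)$ be the logarithm of the least cardinality of an $\e$-net of $\cT_\ell(M)$, contained in $\cT_\ell(M)$, for the norm $\max_i\|f_i\|$. Put $a_k:=2^{-k}$ and $N_k:=N(a_k)$. Whenever \eqref{rep} applies, we claim that
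\begin{equation}\label{recursion}
H_\ell(M,C\Lambda\e)\le\sum_{k=0}^{J-1}\Big[C\Lambda M(h^{-d}+N_k)+H_{\ell-1}(N_k,a_{k+1})\Big].
\end{equation}

We encode a tuple \eqref{rep} in $J$ steps. Before step $k$ we have residuals
$$
R^k_i=\sum_j\pi_jc_{ij}\big(\sigma(g_j)-\sigma(\tilde g_j)\big),\qquad\sum_j\pi_jc_{ij}^2\le1+k/J,
$$
where $\pi$ and $c_{ij}$ depend on $k$, the $g_j$ come from the list in \eqref{rep}, $\tilde g_j\in D$ and $\|g_j-\tilde g_j\|\le a_k$. Initially $\tilde g_j=0$ and $R_i^0=f_i$. Apply Lemma \ref{L:maurey} to $\psi_j:=\sigma(g_j)-\sigma(\tilde g_j)$. The tuple $(g_{j_\nu})$ is in $\cT_{\ell-1}(N_k)$, and we approximate it by an element $(\hat g_\nu)$ of a fixed minimal $a_{k+1}$-net. Then
$$
R_i^k=R^{k+1}_i+e_i+\frac1{N_k}\sum_\nu c'_{i\nu}\big(\sigma(\hat g_\nu)-\sigma(\tilde g_{j_\nu})\big),\qquad
R_i^{k+1}:=\frac1{N_k}\sum_\nu c'_{i\nu}\big(\sigma(g_{j_\nu})-\sigma(\hat g_\nu)\big).
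$$
Record the net element, the $M$ elements of $\cP$, the $c'_{i\nu}$ rounded to multiples of $\e$ and, if $k\ge1$, the indices $j_\nu\le N_{k-1}$. Together with the previous record, this determines $R_i^k-R_i^{k+1}$ within $C\e$ on $\Omega_\e$. At the end $\|R_i^J\|\le2\e$. Since the $f_i$ are $2$-Lipschitz, two tuples with the same records are within $CJ\e$ of each other on $\Omega$. Counting the records proves \eqref{recursion}.

We solve the recursion by induction on $\ell$, starting from $H_0(M,\e)\lesssim\Lambda M$. The factor $C\Lambda$ on the left of \eqref{recursion} is removed by rescaling $\e$, which changes only the power of the logarithm. Put $p_\ell:=d/r_\ell\in[1,2)$. We use
\begin{equation}\label{rho}
\varrho(a)\le h^3,\qquad\varrho(a)\le\min(a^2,ah^2)\le a^ph^{4-2p},\quad1\le p\le2 .
\end{equation}
The choices of $h$ below satisfy $h\ge\sqrt\e$ by \eqref{rbounds}.

For the path norm take $M=1$ and $h:=\e^{1/r_\ell}$. If $\ell=1$, then $N_k\lessapprox h^3/\e^2=h^{-d}$. If $\ell\ge2$, then $H_{\ell-1}(N,a)\le NH_{\ell-1}(1,a)$, and
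$$
N_k+H_{\ell-1}(N_k,a_{k+1})\lessapprox N_ka_k^{-p_{\ell-1}}\lessapprox h^{4-2p_{\ell-1}}/\e^2=h^{-d}
$$
by \eqref{rho} and \eqref{rL}. In both cases $H_\ell(1,\e)\lessapprox\e^{-p_\ell}$.

For weight decay we prove that, for every $\ell$ and $M$,
\begin{equation}\label{wdentropy}
H_\ell(M,\e)\lessapprox M\e^{-p_1}+M^{1-p_2/2}\e^{-p_2}.
\end{equation}
Take $h:=\min\{\e^{1/r_1},(\sqrt M\e)^{1/r_2}\}$, so that the right side is comparable to $Mh^{-d}$. Then $h^{d+3}\le\e^2$ and $h^{d+4-2p_1}\le M\e^2$. By \eqref{rho}, and since $a_k\ge\e$ and $p_2\ge1$,
$$
N_k\lessapprox h^{-d},\qquad N_ka_k^{-p_1}\lessapprox Mh^{-d},\qquad
N_k^{1-p_2/2}a_k^{-p_2}\lessapprox\e^{-p_2}(a_k/\e)^{2-2p_2}\le Mh^{-d}.
$$
Thus \eqref{recursion} carries \eqref{wdentropy} from $\ell-1$ to $\ell$. Taking $M=1$ proves the proposition for $L\ge2$. The case $L=1$ follows from the path norm case and \eqref{pathrec}.
\end{proof}

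\section{A sampling inequality}\label{S:inequality}

In this section $x_1,\dots,x_m$ are independent and uniform on $\Omega$, $m$ is large, $\Lambda:=\log m$ and $h:=m^{-1/d}$. We split the sites into a first half $\bx'$ and a second half $\bx''$, and use one standard fact about each.

First, with probability at least $1-m^{-2}$,
\begin{equation}\label{dense}
\#(A\cap\bx')\ge cm|A|\quad\text{for every convex $A\subset\Omega$ with }|A|\ge V_0:=C\Lambda/m .
\end{equation}
Indeed, consider a class of sets of fixed VC dimension. By the relative deviation inequality of Vapnik and Chervonenkis \cite[Chapter 4]{Va}, with this probability every set in the class of measure at least $C\Lambda/m$ receives at least half of its expected number of points. This applies to ellipsoids, and by John's theorem $A$ contains an open ellipsoid of volume at least $d^{-d}|A|$. From now on we fix an $\bx'$ that satisfies \eqref{dense}.

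Second, given $N$ measurable subsets $Z$ of $\Omega$ that do not depend on $\bx''$, Chernoff's inequality shows that with probability at least $1-m^{-4}$ they all satisfy
\begin{equation}\label{count}
m|Z|\lesssim\#(Z\cap\bx'')+\log N+\Lambda .
\end{equation}

\subsection{Flat regions of a convex function}

Let $F$ be convex and $4$-Lipschitz on $\R^d$ and let $0<\eta\le1$. Put $\tilde F:=F+\dist(\cdot,\Omega)$ and
$$
\cM(x):=\{y\in\R^d:\ \tilde F(x+y)+\tilde F(x-y)-2\tilde F(x)\le\eta\},\qquad x\in\R^d .
$$
This is a symmetric convex body that contains the ball of radius $\eta/10$. It is a functional version of a Macbeath region. Part (i) below is the familiar overlap property of such regions \cite{ELR}. Part (ii) uses a product of polar volumes, an idea that appears in polytope approximation \cite{AFM}.

\begin{lemma}\label{L:macbeath}
{\rm (i)} If $y\in x+\frac18\cM(x)$, then $x\in y+\cM(y)$ and $|\cM(y)|\le4^d|\cM(x)|$.

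{\rm (ii)} For every $V>0$ we have $|\{x\in\Omega:\ |\cM(x)|\le V\}|\lesssim V^2\eta^{-d}$.
\end{lemma}
\begin{proof}
For $\xi_0\in\partial\tilde F(x)$ let $G(y):=\tilde F(x+y)-\tilde F(x)-\xi_0\cdot y$. Then $G\ge0$, and $G\le\eta$ on $\cM(x)$. If $x\in\Omega$ we choose $\xi_0\in\partial F(x)$, so that
\begin{equation}\label{Gdist}
G(y)\ge\dist(x+y,\Omega)\ge(|y|-\sqrt d)_+ .
\end{equation}

(i) Let $y\in x+\frac12\cM(x)$ and $z\in\frac12\cM(x)$. The second difference of $\tilde F$ at $y$ with step $z$ is at most $G(y-x+z)+G(y-x-z)\le2\eta$. It is convex in $z$ and vanishes at $z=0$, so $\frac14\cM(x)\subset\cM(y)$. If $y\in x+\frac18\cM(x)$, it follows that $x\in y+\frac12\cM(y)$. The same argument then gives $\frac14\cM(y)\subset\cM(x)$.

(ii) Consider the closed set
$$
\Gamma:=\{(x,\xi)\in\Omega\times\R^d:\ \tilde F(z)\ge\tilde F(x)+\xi\cdot(z-x)-\eta\ \text{ for all }z\in\R^d\}
$$
and its sections $\Gamma_x\subset\R^d$ and $\Gamma^\xi\subset\Omega$. We have $|\xi|\le5$ on $\Gamma$. Adding two of the defining inequalities gives
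\begin{equation}\label{polar}
(\xi'-\xi)\cdot(x'-x)\le2\eta,\qquad\xi'\in\Gamma_x,\quad x'\in\Gamma^\xi .
\end{equation}
Fix $x\in\Omega$ with $|\cM(x)|\le V$. The set $\Gamma_x$ is convex, and by \eqref{Gdist} it contains a ball about $\xi_0$. John's theorem gives a point $\xi_1$ and a centered ellipsoid $E$ with $\xi_1+E\subset\Gamma_x\subset\xi_1+dE$. Let $E^\circ$ be the polar of $E$.

We claim that $G\le\eta$ on $\frac\eta{4d}E^\circ$. Suppose that $G(y)>\eta$. Take $\zeta\in\partial G(y)$, and put $s:=\zeta\cdot y-G(y)\ge0$ and $t:=\min\{1,\eta/s\}$. For all $z$ we have $G(z)\ge tG(z)\ge t\zeta\cdot z-\eta$. Hence $\xi_0+t\zeta\in\Gamma_x$, and so $t\zeta\in2dE$. Since $t\zeta\cdot y=t(s+G(y))\ge\eta$, the point $y$ is not in $\frac\eta{4d}E^\circ$. This proves the claim.

It follows that $\frac\eta{8d}E^\circ\subset\cM(x)$, so $|\eta E^\circ|\lesssim V$. As $|E||E^\circ|$ depends only on $d$, we also have $|\frac12E|\ge c_1\eta^d/V$. If $\xi\in\xi_1+\frac12E$, then $\Gamma_x-\xi\supset\frac12E$, and \eqref{polar} gives $\Gamma^\xi\subset x+4\eta E^\circ$. Such a $\xi$ therefore belongs to
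$$
\Xi:=\{\xi:\ |\xi|\le5,\ |\Gamma^\xi|\le C_1V\},
$$
a set that does not depend on $x$. We have shown that $|\Gamma_x\cap\Xi|\ge c_1\eta^d/V$ whenever $|\cM(x)|\le V$. On the other hand, Fubini's theorem gives
$$
\int_\Omega|\Gamma_x\cap\Xi|\,dx=\int_\Xi|\Gamma^\xi|\,d\xi\lesssim V .
$$
Now (ii) follows from Markov's inequality.
\end{proof}

A {\it stencil based at} $x\in\Omega$ is a functional
$$
b(g)=g(x)-\sum_{i=0}^d\beta_ig(y_i),\qquad y_i\in\bx',\quad\beta_i\ge0,\quad\sum_i\beta_i=1 .
$$
It {\it avoids} a set $S$ of sites if no $y_i$ is in $S$.

\begin{lemma}\label{L:stencil}
Let $\psi$ be a random element of $2D$ with finitely many values, let $0<\eta\le1$, and let $S\subset\bx'$. There is a set $B\subset\Omega$ with
\begin{equation}\label{badset}
|B|\lesssim\frac{\#S}m+V_0^2\eta^{-d}
\end{equation}
such that at every $x\in\Omega\setminus B$ there is a stencil $b$ that avoids $S$ and has $\E|b(\psi)|\lesssim\eta$. The last term in \eqref{badset} can be omitted when $\eta\ge CV_0^{1/d}$.
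\end{lemma}
\begin{proof}
Use the regions $\cM(x)$ of $F:=\E F_\psi$. By \eqref{Gdist}, for $x\in\Omega$ the set $x+\cM(x)$ lies in $[-\eta,1+\eta]^d$. Dilate $\Omega$ about its center onto this larger cube. Each site moves by at most $\sqrt d\,\eta$, and the dilated sites satisfy \eqref{dense} in the larger cube, with $3^dV_0$ in place of $V_0$.

Let $V:=2\cdot24^dV_0$ and $B_1:=\{x\in\Omega:|\cM(x)|\le V\}$. Lemma \ref{L:macbeath}(ii) gives $|B_1|\lesssim V_0^2\eta^{-d}$. If $\eta\ge CV_0^{1/d}$, then $B_1$ is empty, because $\cM(x)$ contains a ball of radius $\eta/10$.

Let $x\in\Omega\setminus B_1$. Suppose that $x$ is not in the convex hull of those dilated sites of $\bx'\setminus S$ that lie in $x+\frac18\cM(x)$. Then some hyperplane through $x$ cuts off a half of this body which contains none of them. That half has volume at least $3^dV_0$, so it contains at least $cm|\cM(x)|$ points of the dilated copy $S'$ of $S$. Thus
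$$
\sum_{y\in S'}\frac{{\bf 1}\{y\in x+\frac18\cM(x)\}}{|\cM(x)|}\ge cm .
$$
Let $B_2$ be the set where this inequality holds. By Lemma \ref{L:macbeath}(i), each term has integral at most $4^d$ with respect to $x$. Hence $|B_2|\lesssim\#S/m$.

Put $B:=B_1\cup B_2$. By Carath\'eodory's theorem, every $x\in\Omega\setminus B$ is a convex combination $\sum_{i=0}^d\beta_iy_i'$, where $y_i'\in x+\cM(x)$ is the dilate of a site $y_i\in\bx'\setminus S$. We have
$$
\sum_i\beta_iF(y_i')-F(x)\le\sum_i\beta_iG(y_i'-x)\le\eta .
$$
Now average \eqref{jensen} over $\psi$ and use $|\psi(y_i')-\psi(y_i)|\le4\sqrt d\,\eta$.
\end{proof}

For a function $f$ let $k_f(t):=\#\{i:|f(x_i)|>t\}$. Taking $\psi=f$, $\eta=t$ and $S=\{y\in\bx':|f(y)|>t\}$ in the lemma, we obtain
\begin{equation}\label{weakd}
|\{|f|>Ct\}|\lessapprox\frac{k_f(t)}m+\Big(\frac{h^2}t\Big)^d\,{\bf 1}\{t\le C\Lambda h\},\qquad f\in D,\quad0<t\le1 .
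\end{equation}

\subsection{Convex hulls}

The next proposition is the main step. We describe a convex combination $f$ by a short random list of its terms. The list is too short to determine the values of $f$ to the accuracy we need. It does determine $b(f)$ for the stencils $b$ of Lemma \ref{L:stencil}, and it also shows which stencils can be trusted. This is enough to locate the set where $f$ is large.

\begin{prop}\label{P:hull}
Let $1\le p<2$. Let $T\subset D$ be bounded by one and contain, for $1/m\le a\le\frac12$, an $a$-net whose cardinality has logarithm $\lessapprox a^{-p}$. With probability at least $1-m^{-2}$ with respect to $\bx''$, every $f$ in the convex hull of $T$ satisfies
\begin{equation}\label{hull}
|\{|f|>C\Lambda t\}|\lessapprox\frac{k_f(t)}m+\frac1{m^2\eta^d}+\frac{\eta^{2-p}}{mt^2}
\end{equation}
for all dyadic $t,\eta$ with $1/m\le t\le\frac12$ and $t\le\eta\le1$.
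\end{prop}
\begin{proof}
Divide $\Omega$ into cubes of side $1/m$. Let $\cB$ be the set of stencils that are based at the centers of these cubes and have weights in $m^{-1}\Z$. Then $\log\#\cB\lesssim\Lambda$.

Fix $t=2^{-J}$ and $\eta$, and put $a_j:=2^{-j}$. For $g\in T$ let $P_jg$ be a nearest point in the $a_j$-net, with $P_0g:=0$. The increments $\Delta_jg:=P_jg-P_{j-1}g$, $1\le j\le J$, are in $2D$ and satisfy $\|\Delta_jg\|\le3a_j$. With large constants $C_1$ and then $C_0$, put
$$
\bar\eta:=C_1\Lambda\eta,\qquad N_j:=\lceil C_0\Lambda\,a_j\min(a_j,\bar\eta)/t^2\rceil .
$$
Note that $t\le\min(a_j,\bar\eta)$.

A {\it code} consists of a set $S\subset\bx'$ and, for each $j$, a list $\psi_{j1},\dots,\psi_{jN_j}$ of elements of $\Delta_j(T)$. Since $\min(a,\bar\eta)\le a^{p-1}\bar\eta^{2-p}$, the logarithm of the number of codes with $\#S\le k$ is
\begin{equation}\label{codes}
\lessapprox k+\sum_{j=1}^JN_ja_j^{-p}\lessapprox k+\eta^{2-p}t^{-2}.
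\end{equation}
To a code we associate
$$
\tilde f:=\sum_{j=1}^J\frac1{N_j}\sum_\nu\psi_{j\nu},\qquad\tilde Q_j(b):=\frac1{N_j}\sum_\nu|b(\psi_{j\nu})| .
$$
Call $b\in\cB$ {\it certified} if it avoids $S$ and $\tilde Q_j(b)\le3\bar\eta$ for all $j$. Put $\bar t:=(J+2)t$ and $C_2:=2\sqrt d$, so that functions in $D$ oscillate by at most $C_2t$ on a cube. Let $Z$ be the union of the cubes at whose center there is a certified $b$ with
$$
|b(\tilde f)|>\bar t+(2+C_2)t .
$$
These sets do not depend on $\bx''$. With probability at least $1-m^{-2}$, inequality \eqref{count} holds for the family counted in \eqref{codes}, simultaneously for all $0\le k\le m$ and all pairs $t,\eta$. We assume this event.

Let $f=\E g$, where $g$ is a random element of $T$ with finitely many values. We construct a code for $f$. Take $S:=\{y\in\bx':|f(y)|>t\}$ and put $Q_j(b):=\E|b(\Delta_jg)|$. Apply Lemma \ref{L:stencil} to $\psi=\Delta_jg$, with $j$ uniform on $\{1,\dots,J\}$ and independent of $g$, and let $B$ be the resulting set. Moving the base point of a stencil to the center of its cube and rounding its weights changes $b(\psi)$ by at most $C/m\le C\eta$. Since $J\lesssim\Lambda$, for each $x\notin B$ there is a $b\in\cB$, based at the center of the cube of $x$ and avoiding $S$, such that
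\begin{equation}\label{good}
Q_j(b)\le\bar\eta,\qquad j=1,\dots,J .
\end{equation}

Draw the $\psi_{j\nu}$ as independent copies of $\Delta_jg$. We claim that for some draw, for all $j$ and all $b\in\cB$,
\begin{gather}
\tilde Q_j(b)\le2Q_j(b)+\bar\eta,\qquad Q_j(b)\le2\tilde Q_j(b)+\bar\eta,\label{cert1}\\
\Big|\E\,b(\Delta_jg)-\frac1{N_j}\sum_\nu b(\psi_{j\nu})\Big|\le t\qquad\text{whenever }Q_j(b)\le7\bar\eta .\label{cert2}
\end{gather}
Indeed, $|b(\Delta_jg)|$ is bounded by $6a_j$ and has second moment at most $6a_jQ_j(b)$. By Bernstein's inequality, \eqref{cert1} fails with probability at most $2\exp(-cN_j\bar\eta/a_j)\le2e^{-cC_0\Lambda}$. In \eqref{cert2} the second moment is $\lesssim a_j\min(a_j,\bar\eta)$, and $a_jt$ obeys the same bound. So the failure probability is again at most $2e^{-cC_0\Lambda}$. For large $C_0$, a union bound proves the claim.

Consider the resulting code. By \eqref{cert1}, the stencils in \eqref{good} are certified. Also by \eqref{cert1}, every certified $b$ has $Q_j(b)\le7\bar\eta$ for all $j$. Since $\|f-\sum_j\E\Delta_jg\|\le t$, \eqref{cert2} gives $|b(f-\tilde f)|\le\bar t$ for such $b$. Moreover, $|f|\le t$ at the sites used by $b$. Hence
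$$
|f(x)-b(\tilde f)|\le\bar t+(1+C_2)t
$$
for every certified $b$ and every $x$ in the cube where $b$ is based.

This has two consequences. First, $|f|>t$ on $Z$, so $Z$ contains at most $k_f(t)$ sites. Since also $\#S\le k_f(t)$, \eqref{count} and \eqref{codes} give $m|Z|\lessapprox k_f(t)+\eta^{2-p}t^{-2}$. Second,
$$
\{|f|>2\bar t+(3+2C_2)t\}\subset B\cup Z .
$$
Together with \eqref{badset}, this proves \eqref{hull}.
\end{proof}

\subsection{The inequality for deep networks}

\begin{theorem}\label{T:ineq}
Let $L\ge2$, $m\ge2$, and let the data sites be independent and uniform on $\Omega$. With probability at least $1-1/m$,
\begin{equation}\label{MZ}
\|f\|_{L_q}\le C(\log m)^\kappa\big[\|\lambda(f)\|_q+m^{-\alpha(q)/d}\big]\qquad\text{for all }f\in K^L\text{ and }1\le q\le\infty .
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $m$ is large. Both sides of \eqref{MZ} are continuous in $f$, so it suffices to consider $f\in\cT_L(1)$. We first show that, with the stated probability, for all such $f$ and all dyadic $t\in[1/m,\frac12]$,
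\begin{equation}\label{weakq}
|\{|f|>C\Lambda t\}|\lessapprox\frac{k_f(t)}m+\Big(\frac{h^{r_L}}t\Big)^{q_L}.
\end{equation}

Consider the path norm, or weight decay with $L=2$. Then $f$ is in the convex hull of $T:=\sigma(K_{\rm path}^{L-1})\cup-\sigma(K_{\rm path}^{L-1})$. By Proposition \ref{P:entropy}, Proposition \ref{P:hull} applies with $p=d/r_{L-1}$. Let $\eta_*:=(t^2/m)^{1/(d+2-p)}$. Since $r_L=\frac d2+2-p$ and $q_L=2d/(d+2-p)$, we have
$$
\frac1{m^2\eta_*^d}=\frac{\eta_*^{2-p}}{mt^2}=\Big(\frac{h^{r_L}}t\Big)^{q_L}.
$$
If $\eta_*\ge t$, use \eqref{hull} with the largest dyadic $\eta\le\eta_*$. If $\eta_*<t$, use \eqref{weakd} and $(h^2/t)^d\le m^{-2}\eta_*^{-d}$. In both cases we obtain \eqref{weakq}.

For weight decay with $L\ge3$, apply \eqref{count} to the sets $Z=\{|\tilde f|>2t\}$, where $\tilde f$ runs through the $t$-net of Proposition \ref{P:entropy}. If $\|f-\tilde f\|\le t$, then $\{|f|>3t\}\subset Z\subset\{|f|>t\}$. Hence $m|\{|f|>3t\}|\lessapprox k_f(t)+t^{-d/r_L}$, which gives \eqref{weakq} with $q_L=d/r_L$.

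Combining \eqref{weakq} and \eqref{weakd}, we find $|\{|f|>C\Lambda t\}|\lessapprox k_f(t)/m+\tau(t)$, where
$$
\tau(t):=\min\big\{1,\ (h^{r_L}/t)^{q_L},\ (h^2/t)^d\big\}\,{\bf 1}\{t\le C\Lambda h\}.
$$
For $1\le q<\infty$ we have $t^q\tau(t)\le(C\Lambda h^{\alpha(q)})^q$. If $q\le q_L$, this follows from $\tau(t)\le(h^{r_L}/t)^q$. If $q_L\le q\le d$, it follows by taking a weighted geometric mean of the last two terms in the minimum, since $q\alpha(q)$ is affine on this interval. If $q\ge d$, it follows from $t^{q-d}h^{2d}\le(C\Lambda)^qh^{q+d}$ for $t\le C\Lambda h$.

Finally, $t^qk_f(t)/m\le\|\lambda(f)\|_q^q$, $\|f\|\le1$ and $1/m\le h^{\alpha(q)}$. Summing over the at most $C\Lambda$ dyadic values of $t$, we obtain
$$
\|f\|_{L_q}^q\le\Big(\frac{2C\Lambda}m\Big)^q+\sum_t(2C\Lambda t)^q\,|\{|f|>C\Lambda t\}|\le(C\Lambda^\kappa)^q\big[\|\lambda(f)\|_q^q+h^{q\alpha(q)}\big].
$$
The constants do not depend on $q$, so the case $q=\infty$ follows by taking a limit.
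\end{proof}

\section{Sampling rates}\label{S:rates}

We can now state the main result. Its second part gives the optimal error at every noise level.

\begin{theorem}\label{T:rates}
Let $d\ge3$ and $L\ge2$, let $K$ be $K^L_{\rm wd}$ or $K^L_{\rm path}$, and let $\alpha(q)$ be given by \eqref{rL} and \eqref{alpha}. There are $c,C,\kappa>0$, depending only on $d$ and $L$, such that for all $m\ge2$ and $1\le q\le\infty$,
\begin{equation}\label{main}
c\,m^{-\alpha(q)/d}\le s_m(K)_{L_q}\le\bar s_m(K)_{L_q}\le C(\log m)^\kappa m^{-\alpha(q)/d}.
\end{equation}
Moreover, for $0\le\gamma\le1$,
\begin{equation}\label{noisy}
c\,\big[\gamma+m^{-\alpha(q)/d}\big]\le\sup_wR(K(w,\gamma))_{L_q}\le C(\log m)^\kappa\big[\gamma+m^{-\alpha(q)/d}\big].
\end{equation}
The left inequality in \eqref{noisy} holds for all data sites. For independent uniform sites, the right one holds simultaneously for all $q$ and $\gamma$ with probability at least $1-1/m$.
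\end{theorem}
\begin{proof}
The set $K(0,\gamma)$ is symmetric, so its Chebyshev radius is at least the norm of each of its elements. It contains the constant $c\gamma$ and the function from Theorem \ref{T:lower}. This gives both lower bounds.

If $f,g\in K(w,\gamma)$, then $f-g\in CK$ by \eqref{nest}, and $\|\lambda(f-g)\|_q\le2\gamma$. So \eqref{MZ} implies the upper bound in \eqref{noisy}. The event where \eqref{MZ} fails has probability at most $1/m\le m^{-\alpha(q)/d}$, and the radius is always at most one. Taking $\gamma=0$ and averaging completes the proof.
\end{proof}

\begin{remark}
A deterministic rule that chooses each site after seeing the previous values does not improve the rate. To see this, apply Theorem \ref{T:lower} to the sites that the rule selects when all observed values are zero.
\end{remark}

\begin{remark}
The position of the sites matters, for the reason found in \cite{BCD} for convex functions. A tensor product grid with $m$ points misses a coordinate slab of width $h\ge cm^{-1/d}$. By Lemma \ref{L:first}, $K$ contains a comb with one tooth of height $ch$ in this slab. The error on any such grid is therefore at least $cm^{-(1+1/q)/d}$. In $L_2$ this is $m^{-3/(2d)}$, while random sites do better than $m^{-1/2}$.
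\end{remark}

\section{Near optimal recovery through over-parameterization}\label{S:learning}

Let $\Theta_n$ be the set of parameters of the networks with $L$ hidden layers of width $n$. We assume that $m\ge2$ and
\begin{equation}\label{width}
n\ge m^2\ \text{ for weight decay},\qquad n\ge(m+1)^L\ \text{ for the path norm}.
\end{equation}
The next lemma is a standard use of Carath\'eodory's theorem. For weight decay, a bound of this order is due to Jacot, Golikov, Hongler and Gabriel \cite{JGHG}.

\begin{lemma}\label{L:width}
For any data sites and any $f\in K^L$ there is a $\theta\in\Theta_n$ with $\pen(\theta)\le1$ and $\lambda(g_\theta)=\lambda(f)$.
\end{lemma}
\begin{proof}
After the neurons are rescaled, the networks of width $n$ and penalty at most one have their parameters in a compact set. So it suffices to treat $f\in\cT_L(1)$.

For the path norm, work from the output back to the input. By Carath\'eodory's theorem in $\R^m$, each neuron needs at most $m+1$ neurons of the previous layer to reproduce its values at the sites.

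For weight decay, use the notation of \eqref{rep} and put $y_j:=\lambda(\sigma(g_j))$. The ellipsoid $\{\lambda(v\cdot\Phi_\ell):|v|\le1\}$ depends only on the symmetric matrix $\sum_j\pi_jy_jy_j^T$. The same matrix is obtained from a probability vector with at most $m(m+1)/2+1\le m^2$ nonzero entries. Make this reduction for $\ell=1,\dots,L$ in turn. Each time the ellipsoid is unchanged, so the rows of the next matrix can be chosen to give the same values at the sites with no larger norms.
\end{proof}

Given data $w$, we use the square-root loss of \cite{BBDP} with the penalty on the weights:
\begin{equation}\label{min}
\hat f:=g_{\hat\theta},\qquad\hat\theta\in\argmin_{\theta\in\Theta_n}\ \big[\|w-\lambda(g_\theta)\|_q+\mu\,\pen(\theta)\big].
\end{equation}
A minimizer exists by the compactness used in the lemma.

\begin{theorem}\label{T:learning}
Let $L\ge2$, $K=K^L$ and $\mu>0$, and assume \eqref{width}. Let $f\in K$, and let $\hat f$ be any minimizer \eqref{min}.

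{\rm (i)} For arbitrary sites and exact data $w=\lambda(f)$, we have $\|f-\hat f\|_{L_q}\le2R(K(w,\mu))_{L_q}$. If $R(K_w)_{L_q}>0$ and $C_*>2$, this is at most $C_*R(K_w)_{L_q}$ for all sufficiently small $\mu$.

{\rm (ii)} If the sites satisfy \eqref{MZ} and $\|w-\lambda(f)\|_q\le\gamma\le\mu$, then
$$
\|f-\hat f\|_{L_q}\le C(\log m)^\kappa\big[\mu+m^{-\alpha(q)/d}\big].
$$
In particular, for $\gamma\le1$ the choice $\mu=\gamma+m^{-\alpha(q)/d}$ attains the optimal rate \eqref{noisy}.
\end{theorem}
\begin{proof}
Comparison with the network of Lemma \ref{L:width} gives
$$
\|w-\lambda(\hat f)\|_q+\mu\,\pen(\hat\theta)\le\|w-\lambda(f)\|_q+\mu .
$$
In case (i) the right side equals $\mu$, so $f$ and $\hat f$ are both in $K(w,\mu)$. The last claim of (i) holds because $R(K(w,\mu))_{L_q}\to R(K_w)_{L_q}$ as $\mu\to0$ for every compact $K\subset C(\Omega)$, see \cite[Lemma 4.3]{BBDP}.

In case (ii) we have $\pen(\hat\theta)\le2$ and $\|\lambda(f-\hat f)\|_q\le3\mu$. Rescaling the weights and using \eqref{nest} shows that $f-\hat f\in CK$. Now apply \eqref{MZ}.
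\end{proof}

\section{Concluding remarks}

For the model classes imposed by weight decay and by the path norm, we have found the exponent of the optimal learning rate, data sites that attain it, and a width and a penalty parameter with which training attains it. The entropy numbers of $K^L$ decay at least like $m^{-r_L/d}$, up to logarithms, but point values achieve this rate only for $q\le q_L<2$. In $L_2$ the sampling numbers also distinguish $K^2_{\rm wd}$ from $K^3_{\rm wd}$, although the two classes have the same rate in $L_1$.

Several matters are not settled here. The upper and lower bounds differ by a power of $\log m$, and we have not tracked the dependence of the constants on $d$ and $L$. The condition $d\ge3$ ensures that $d/r_L\ge1$, which is used in Propositions \ref{P:entropy} and \ref{P:hull}, and we make no claim that \eqref{alpha} holds for $d=2$. The widths in \eqref{width} are sufficient, and we do not know the smallest width that gives the optimal rate. Finally, Theorem \ref{T:learning} concerns global minimizers of a nonconvex loss. Whether an efficient training method reaches the same rate is a separate question.

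\end{document}
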